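# MINIMAX RATES FOR MULTIVARIATE DENSITY ESTIMATES IN THE $L_p$-HELLINGER METRICS

Claude

*Autonomous unpublished manuscript*

## Abstract

Densities on $R^m$, $m\ge2$, are estimated under the loss $\|\hat f^{1/2}-f^{1/2}\|_p$. They are supported in the unit cube, may vanish inside it, and belong to a known, sufficiently large Hölder ball of order $M>2$ on $R^m$. With $p_0=2(M+m)/(M-2)$, the minimax rate is shown to be $n^{-M/(2M+2m)}$ for $2\le p<p_0$ and $(n\log n)^{-M(p+2)/\{2p(2M+m-2)\}}$ for $p_0<p<\infty$. At $p=p_0$ the exponent is determined. The second rate is caused by zero sets of codimension two.

*AMS subject classification:* Primary 62G07; secondary 62C20, 14P10.

*Key words and phrases:* Density estimation, Hellinger distance, minimax rates, zero sets, semialgebraic sets.

## 1. Introduction

In his study of the $L_p$-consistency of kernel estimates, Ahmad [1, Remark 2] proposed to judge a density estimate by the metrics

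$$\rho_p(\hat f,f)=\|\hat f^{1/2}-f^{1/2}\|_p,\qquad p\ge2,$$

of which $\rho_2$ is the Hellinger distance. He transferred his consistency results to them through the inequality

$$\rho_p(\hat f,f)\le\|\hat f-f\|_{p/2}^{1/2}. \tag{1.1}$$

For compactly supported densities of smoothness $M$ on $R^m$, the optimal $L_p$ rate is $n^{-M/(2M+m)}$. (The dimension-free rate in [1, Theorem 3] results from taking the bias at bandwidth $a_n$ to be $a_n^{mM}$ rather than $a_n^M$.) Thus (1.1) yields the rate $n^{-M/(4M+2m)}$. We ask how far this can be improved.

The question is open only because $f$ may vanish. Birgé [3] treated $p=2$ and showed that the rate changes when no lower bound on $f$ is assumed; we claim no novelty in that case. Sart [12] obtained Hellinger rates when smoothness is imposed on $f^{1/2}$. Patschkowski and Rohde [10] found pointwise rates depending on $f(x)$ for $M\le2$, and observed that for $M>2$ the derivatives of $f$ should also enter. Ray and Schmidt-Hieber [11] reached $M>2$ in a univariate white noise model under a flatness condition, which excludes quadratic zeros. They also obtained a pointwise lower bound $(n\log n)^{-1/2}$ for linear functions that are small at an endpoint. A divergent integral of the same kind produces the logarithm below.

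Let $X_1,\dots,X_n$ be independent with density $f$. Throughout, $m\ge2$, $M>2$, $d=\lceil M\rceil-1$ and $Q_0=[0,1]^m$. For $f\in C^d(R^m)$, let $[f]_M$ be the largest Hölder constant, with exponent $M-d$, of the partial derivatives of order $d$.

DEFINITION 1.1. Let $\mathcal F$ be the class of densities $f\in C^d(R^m)$ that vanish outside $Q_0$ and satisfy $[f]_M\le L$. Its minimax risk is

$$R_n(p)=\inf_{\hat f\ge0}\ \sup_{f\in\mathcal F}\mathrm E\,\rho_p(\hat f,f).$$

Put

$$\alpha=\frac{M}{2(M+m)},\quad \beta=\frac{M}{2(2M+m-2)},\quad p_0=\frac{2(M+m)}{M-2},\quad q=\frac M{M-2}.$$

Then $\beta<\alpha$ and $\alpha p_0=\beta(p_0+2)=q$. We prove that, for $L\ge L_0(m,M)$,

$$R_n(p)\asymp\begin{cases}n^{-\alpha},&2\le p<p_0,\\ (n\log n)^{-\beta(1+2/p)},&p_0<p<\infty,\end{cases} \tag{1.2}$$

and that $R_n(p_0)=n^{-\alpha+o(1)}$. No condition is placed on the zeros of $f$.

Section 2 gives the lower bounds. The second of them comes from a density equal locally to $x_1^2+x_2^2$. The main task is to show that no other arrangement of zeros and near-zeros, however degenerate, is worse. Section 3 proves the inequality needed for this, and Section 4 constructs the estimators.

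The letters $c,C$ stand for positive constants that depend only on $m,M,L,p$ and on auxiliary parameters fixed in the argument, such as $\delta$. We write $|E|$ for Lebesgue (outer) measure and $B(x,r)$ for a Euclidean ball.

## 2. Lower bounds

THEOREM 1. *There is $L_0=L_0(m,M)$ such that, for $L\ge L_0$, $2\le p<\infty$ and all large $n$,*

(i) $R_n(p)\ge cn^{-\alpha}$;

(ii) $R_n(p)\ge c(n\log n)^{-\beta(1+2/p)}$.

PROOF. Take four disjoint closed cubes $V_1,\dots,V_4$ in the interior of $Q_0$ that are translates of one another. Fix a smooth density $f_0$, supported in $Q_0$, that vanishes on $V_1\cup V_2$ and equals $y_1^2+y_2^2$ on each of $V_3,V_4$, where $y$ is measured from the centre of the cube. Let $L_0=[f_0]_M+1$.

Let $\varphi$ be smooth and supported in the unit ball, with $0\le\varphi\le1$ and $\varphi(0)>0$. Multiplying $\varphi$ by a small constant, we may assume that every sum of bumps $h^M\varphi((\cdot-z)/h)$ with centres at least $3h$ apart has seminorm at most 1.

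For (i), place $N\asymp h^{-m}$ such bumps $u_{i,0}$ in $V_1$, and let $u_{i,1}$ be their translates to $V_2$. For (ii), place $N\asymp h^{2-m}$ bumps in $V_3$ with centres on $\{y_1=y_2=0\}$, and translate them to $V_4$. For $\theta\in\{0,1\}^N$ set

$$f_\theta=Z^{-1}\Big(f_0+\sum_iu_{i,\theta_i}\Big).$$

The normalizing constant $Z$ does not depend on $\theta$ and lies in $[1,2]$ for small $h$. Hence $f_\theta\in\mathcal F$. With $u=u_{1,0}$ and $\Delta_p=\int|(f_0+u)^{1/2}-f_0^{1/2}|^p$,

$$\rho_p^p(f_\theta,f_{\theta'})\asymp\Delta_p\,|\theta-\theta'|, \tag{2.1}$$

where $|\theta-\theta'|$ is the Hamming distance.

If $\Delta_2\le C/n$, the laws of the sample at neighbouring values of $\theta$ have Hellinger affinity bounded away from zero. Assouad's lemma [13, Theorem 2.12] then gives $\max_\theta\mathrm E|\hat\theta-\theta|\ge cN$ for every $\hat\theta$. Let $\hat\theta$ minimize $\rho_p(\hat f,f_\theta)$. The triangle inequality, (2.1) and the bound $|\hat\theta-\theta|^{1/p}\ge N^{1/p-1}|\hat\theta-\theta|$ give

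$$R_n(p)\ge c(N\Delta_p)^{1/p}. \tag{2.2}$$

In case (i), $\Delta_p\asymp h^{m+Mp/2}$, and we take $h=n^{-1/(M+m)}$.

In case (ii),

$$\Delta_2\le\int\frac{u^2}{f_0+u}\le Ch^{2M+m-2}\int_0^h\frac{r\,dr}{r^2+h^M}\le Ch^{2M+m-2}\log\frac1h .$$

So we may take $h=(n\log n)^{-1/(2M+m-2)}$. The points within $ch$ of the centre of $u$ at which $y_1^2+y_2^2\le h^M$ have measure at least $ch^{m-2+M}$. There the integrand of $\Delta_p$ is at least $ch^{Mp/2}$. Hence $N\Delta_p\ge ch^{M(p+2)/2}$, and (2.2) gives (ii). ∎

*Remark 1.* Since $\beta\le1/4$, no degree of smoothness gives a rate faster than $(n\log n)^{-(p+2)/(4p)}$. By (1.2), this is the exact rate in the plane whenever $p>2$ and $M>2(p+2)/(p-2)$.

## 3. A weak type inequality

This section is deterministic. Let $\mathcal G$ consist of the nonnegative $f\in C^d(R^m)$ with $[f]_M\le1$, and let $\mathcal G_1$ consist of those that are also at most 1 on $Q_0$. Let $\mathcal P$ be the space of polynomials of degree at most $d$.

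Let $\mathcal S$ be the class of sets $\{U_1\ge0,\ U_2\ge0\}$, where $U_1,U_2\in\mathcal P$ have rational coefficients. For two measures put

$$D_{x,r}(P,P')=\sup_{S\in\mathcal S}\big\{P(S\cap B(x,r))^{1/2}-P'(S\cap B(x,r))^{1/2}\big\}^2 .$$

We identify a nonnegative function with the measure of which it is the density. For two functions, allowing real coefficients does not change the supremum.

For $f\in\mathcal G_1$, $x\in Q_0$ and $v\ge1$, define the lower semicontinuous function

$$e_v(x)=\sup\big\{|g(x)^{1/2}-f(x)^{1/2}|:\ g\in\mathcal G,\ D_{x,1}(f,g)<1/v\big\}.$$

It will bound the error at $x$ of an estimator based on about $v$ observations.

THEOREM 2. *Let $\delta>0$. For all $f\in\mathcal G_1$, $v\ge1$, $t>0$ and $t^2\le\sigma\le1$,*

$$\big|\{x\in Q_0:e_v(x)>t,\ \max(f(x),t^2)\ge\sigma\}\big|\le Cv^{-q}\,t^{-p_0-\delta}\,(t^2/\sigma)^{m/(2M-4)}.$$

*In particular, $|\{e_v>t\}|\le Cv^{-q}t^{-p_0-\delta}$ for $0<t\le1$.*

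The proof uses three lemmas and some elementary facts. Write $T_xf\in\mathcal P$ for the Taylor polynomial at $x$, and put $\gamma=\min(1,M-2)$. For $f\in\mathcal G$, the derivatives of $f-T_xf$ of order $j\le d$ are at most $C|y-x|^{M-j}$ at $y$. For $f\in\mathcal G_1$, it follows that the derivatives up to order $d$ are bounded and that $\nabla^2f$ is $\gamma$-Hölder, uniformly on each bounded set.

A nonnegative function satisfies $F(x+y)\le F(x+y)+F(x-y)$. Therefore

$$F(x+y)\le2F(x)+|y|^2\sup_{B(x,|y|)}\|\nabla^2F\|, \tag{3.1}$$

and, for $f\in\mathcal G_1$, $x\in Q_0$ and bounded $y$,

$$f(x+y)\le2f(x)+y'\nabla^2f(x)y+C|y|^{2+\gamma}. \tag{3.2}$$

For $g\in\mathcal G$, equivalence of norms on $\mathcal P$ gives $g(x)\le C(1+\int_{B(x,1)}g)$. Hence

$$|g(x)^{1/2}-f(x)^{1/2}|\le C\{1+D_{x,1}(f,g)\}^{1/2},\qquad e_v\le C. \tag{3.3}$$

Polynomials $U$ of bounded degree have the following two properties. The second is a form of the Remez inequality [4].

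(P1) If $|U|\le1$ on a ball of radius $w$, then the derivatives of $U$ of order $j\ge0$ are at most $Cw^{-j}$ on any fixed dilate of the ball.

(P2) On at least three quarters of any ellipsoid centred at $z$, we have $|U|\ge b|U(z)|$, where $b>0$ depends only on $m$ and the degree.

For a small constant $b\le1/\dim\mathcal P$, define

$$I(x,h)=\inf_{U\in\mathcal P,\ |U(x)|>1}\ \sup_{s\ge h^M}\ \frac{|\{y\in B(x,h):|U(y)|\ge b,\ f(y)\le s\}|}{s}. \tag{3.4}$$

This quantity plays the part that the Christoffel function plays for estimation on a known domain in Bertin and Klutchnikoff [2].

LEMMA 1. *Let $f\in\mathcal G_1$ and $0<h\le1$.*

(i) *There is $C_1$ such that $g\in\mathcal G$ and $|g(x)-f(x)|\ge C_1h^M$ imply $D_{x,1}(f,g)\ge ch^{2M}I(x,h)$.*

(ii) *If $Q$ is a cube of diameter at most $h$, $s\ge h^M$ and $\theta>0$, then*
$$|\{x\in Q:f(x)\le s,\ I(x,h)<\theta\}|\le Cs\theta .$$

PROOF. (i) Take $U=2T_x(g-f)/|g(x)-f(x)|$ and $s\ge h^M$. The set in (3.4) is covered by the two sets

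$$S_\pm=B(x,h)\cap\{\pm U\ge b,\ T_xf\le s+Ch^M\}.$$

On $S_\pm$ we have $f\le Cs$ and, if $C_1$ is large, $\pm(g-f)\ge h^M$. Let $\bar f$ and $\bar u$ be the means of $f$ and $|g-f|$ on $S_\pm$. Then

$$D_{x,1}(f,g)\ge|S_\pm|\frac{\bar u^2}{4\bar f+2\bar u}\ge c\,|S_\pm|\,\frac{h^{2M}}s .$$

Taking the supremum over $s$ proves (i).

(ii) Call $U\in\mathcal P$ small if $|\{y\in Q:f(y)\le s,\ |U(y)|\ge b\}|\le s\theta$. The set in question lies in

$$E=Q\cap\{f\le s\}\cap\bigcup_{U\text{ small}}\{|U|>1\}.$$

The union has a countable subcover. So we can assign measurably to each $x\in E$ a small $U_x$ with $|U_x(x)|>1$.

Let $N=\dim\mathcal P$ and suppose that $|E|>N(N+1)s\theta$. If $Y_0,\dots,Y_N$ are independent and uniform on $E$, then with positive probability $|U_{Y_i}(Y_j)|<b$ for all $i\ne j$. The matrix $(U_{Y_i}(Y_j))$ is then strictly diagonally dominant and has rank $N+1$. This contradicts $\dim\mathcal P=N$. ∎

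We shall use part (i) as follows. Suppose $0<t<e_v(x)$ and $0<s\le2\max(f(x),t^2)$. Some $g$ in the definition of $e_v(x)$ satisfies $|g(x)-f(x)|\ge t(s/2)^{1/2}$. Hence

$$I(x,h)<\frac{C}{vh^{2M}},\qquad\text{where } C_1h^M=t(s/2)^{1/2}. \tag{3.5}$$

Here $C_1\ge1$ is taken so large that $h\le1$, which (3.3) allows.

A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree. Such sets have boundedly many components. By the Tarski–Seidenberg theorem, sets defined from them by a fixed first-order formula again have bounded complexity. By area we mean $(m-1)$-dimensional Hausdorff measure. The next lemma is a case of Vitushkin's covering bound; see [9].

LEMMA 2. *Let $E$ be a semialgebraic subset of a fixed ball, of bounded complexity and of dimension less than $m$. For $0<\kappa\le1$, it can be covered by $C\{\kappa^{1-m}\min(1,\operatorname{area}E)+\kappa^{2-m}\}$ cubes of side $\kappa$.*

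PROOF. Shift a grid of side $\kappa$ uniformly at random. For each grid cube meeting $E$, take a face of least dimension $j$ that meets $E$. Its relative interior contains a whole component of the section of $E$ by the $j$-plane spanned by the face. So the number of these cubes is at most $C$ times the number of grid planes, of all dimensions, that meet $E$.

At most $C\kappa^{j-m}$ grid $j$-planes meet $E$. Almost surely no vertex lies in $E$. The expected number of grid lines meeting $E$ is at most $m\kappa^{1-m}\operatorname{area}E$. ∎

We also use the Yomdin–Gromov lemma, in the following form [5, Theorem 1].

*Fix an integer $N$. Let $\Gamma$ be a compact semialgebraic subset of a fixed ball, of bounded complexity and of dimension less than $m$. Then $\Gamma$ is the union of the images of at most $C$ continuous semialgebraic maps $\phi:[0,1]^{m-1}\to\Gamma$ of bounded complexity. These maps are $C^N$ in the open cube, with all derivatives up to order $N$ bounded by $C$.*

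The next lemma is the main step. The device of approximating by a polynomial afresh at each of a sequence of scales is due to Yomdin [15].

LEMMA 3. *Let $\delta>0$, and let $b$ be small enough in terms of $m,M,\delta$. For $f\in\mathcal G_1$, $0<h\le H\le1$ and $T>0$, the set*

$$E=\{x\in Q_0:f(x)\le H^M,\ I(x,h)\le h^mH^{-M}/T\}$$

*can be covered by at most $CH^{-m-\delta}T^{-2/(M-2)}$ cubes of side $H$.*

PROOF. Fix an integer $J\ge\{3+2(m+1)/(M-2)\}/\delta$ and put $N=\lceil JM\rceil$. Let $K=\lfloor H^{-1/J}\rfloor$ and $\kappa=1/K$. Since $H\le\kappa^J\le2^JH$, we may assume that $H=\kappa^J$, at the cost of a constant factor in $T$.

For $0\le i\le J$, partition $Q_0$ into cubes of side $r_i=\kappa^i$, called the cubes of level $i$. We give each $x\in E$ a type 0, 1 or 2 at each level $i<J$. Points of type $j$ will lie near a set of codimension $j$, in the sense of covering numbers.

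*Step 1: the types.* Let $Q=x_Q+rQ_0$ be a cube of level $i<J$, and put $F(y)=r^{-M}f(x_Q+ry)$. Then $F\in\mathcal G$. A point $x\in E\cap Q$ corresponds to $\xi\in Q_0$ with $F(\xi)\le(H/r)^M\le1$.

Let $\Pi=T_0F$, so that $|F-\Pi|\le C_2$ on $(-1,2)^m$. Define

$$\Omega=\{y\in(-1,2)^m:\Pi(y)<C_2+2\},\qquad w(y)=\operatorname{dist}(y,\Omega^c).$$

Then $|\Pi|\le C_2+2$ on $\Omega$, and $\Pi(\xi)\le C_2+1$. By (P1), for $\omega\le1$,

$$F\le C\text{ on }B(\xi,\omega)\quad\text{implies}\quad w(\xi)\ge c\omega . \tag{3.6}$$

Since $\|\nabla^2F\|\le Cr^{2-M}$ on $B(\xi,1)$, inequality (3.1) shows that (3.6) applies with $\omega=r^{(M-2)/2}$. Thus $w(\xi)\ge c_1\kappa^N$.

Consider the numbers $\tau=2^{-j}\kappa$, $j\ge1$, with $\tau\ge c_1\kappa^N/2$. There are at most $C\log 2K$ of them. Each set $\Gamma_\tau=\{w=\tau\}$ is compact, is semialgebraic of bounded complexity, and has empty interior. Parametrize it by the Yomdin–Gromov lemma.

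Call a parameter $u$ of a map $\phi$ *bad* if it is within $\kappa$ of the boundary of $[0,1]^{m-1}$, or if the $(m-1)$-dimensional Jacobian of $\phi$ at $u$ is at most $\kappa$. The image of the bad parameters has bounded complexity and area at most $C\kappa$. Let $\Sigma$ be the union of these images over all $\tau$ and $\phi$.

Give $x$ type 0 if $i=0$ or $w(\xi)\ge\kappa$. Otherwise give it type 2 if $\operatorname{dist}(\xi,\Sigma)\le\kappa$, and type 1 if not. Points of type 1 have $\xi$ within $\kappa$ of $\partial\Omega$. By Lemma 2, the points of type $j$ meet at most

$$CK^{m-j}\log2K \tag{3.7}$$

of the cubes of level $i+1$ in $Q$.

*Step 2: a lower bound for $I$.* Suppose that $x$ has type 0 or 1 at level $i$. We construct a polynomial map $\Phi$ of degree at most $N$ such that, on the unit ball of $R^m$,

$$\Phi(0)=\xi,\quad|\Phi|\le C,\quad|\Pi\circ\Phi|\le C,\quad|\det\nabla\Phi(0)|\ge c\kappa^mw(\xi). \tag{3.8}$$

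For type 0, $|\Pi|\le C$ on $B(\xi,\kappa)$, and $\Phi(z)=\xi+\kappa z$ will do.

For type 1, choose $\tau$ in the list with $\tau\le w(\xi)<2\tau$. The segment from $\xi$ to a nearest point of $\Omega^c$ contains a point $y\in\Gamma_\tau$ with $|y-\xi|<\tau$. As $y\notin\Sigma$, we have $y=\phi(u)$ for a parameter $u$ that is not bad. Let $\psi$ be the Taylor polynomial of $\phi$ at $u$ of degree $N-1$, and let $\nu$ be a unit normal to the range of $\nabla\phi(u)$. For $z=(z',z_m)$ put

$$\Phi(z)=\xi-y+\psi(u+\kappa z')+\tau z_m\nu .$$

Then $|\Phi(z)-\phi(u+\kappa z')|\le2\tau+C\kappa^N\le C\tau$. The open ball of radius $\tau$ about $\phi(u+\kappa z')$ lies in $\Omega$, so (P1) gives $|\Pi(\Phi(z))|\le C$. Also $|\det\nabla\Phi(0)|\ge\kappa^m\tau$. This proves (3.8).

By (P1), the nonnegative function $F\circ\Phi=\Pi\circ\Phi+(F-\Pi)\circ\Phi$ has bounded second derivatives on the unit ball. By (3.1), on a ball $|z|\le ch/r$ we have

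$$\Phi(z)\in B(\xi,h/r),\qquad F(\Phi(z))\le C(H/r)^2 .$$

Let $U\in\mathcal P$ satisfy $|U(x)|>1$. Apply (P2) to the polynomials $U(x_Q+r\Phi)$ and $\det\nabla\Phi$. On at least half of the ball $|z|\le ch/r$, their absolute values are at least $b$ and $c\kappa^mw(\xi)$, respectively. By Bézout's theorem, a point has at most $N^m$ preimages under $\Phi$ with nonzero Jacobian. By the area formula, the image of this half under $x_Q+r\Phi$ has measure at least $c\kappa^mw(\xi)h^m$. Taking $s=Cr^{M-2}H^2$ in (3.4), we obtain

$$I(x,h)\ge c\,\kappa^m\,w(\xi)\,(H/r)^{M-2}\,h^mH^{-M}. \tag{3.9}$$

*Step 3: counting.* Fix a sequence of types $(j_0,\dots,j_{J-1})$ that occurs for some $x\in E$. Let $a$ be the last level of type 0, and let $l\ge a$ be the last level of type 0 or 1. Put

$$\theta=(r_l/r_a)(H/r_l)^2 .$$

We have $\sum_ij_i\ge(l-a)+2(J-1-l)$. By (3.7), the points with this sequence of types meet at most

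$$C(\log2K)^JK^2H^{-m}\theta \tag{3.10}$$

cubes of level $J$.

Since $x$ has type 0 at level $a$, (P1) gives $\|\nabla^2f\|\le CK^2r_a^{M-2}$ on $B(x,\kappa r_a)$. By (3.1), $f\le Cr_l^M$ on $B(x,\omega r_l)$, where $\omega=\kappa(r_l/r_a)^{(M-2)/2}$. Using (3.6) and (3.9) at level $l$, we find

$$I(x,h)\ge c\,\kappa^{m+1}\theta^{(M-2)/2}h^mH^{-M}.$$

As $x\in E$, this forces $\theta\le C(K^{m+1}/T)^{2/(M-2)}$.

Insert this in (3.10) and sum over the at most $3^J$ sequences. Since $(\log 2K)^J\le CK$ and $K\le H^{-1/J}$, the choice of $J$ gives the lemma. ∎

PROOF OF THEOREM 2. Split the set according to the number $s=2^{-j}\in[\sigma,1]$ for which $s/2<\max(f(x),t^2)\le s$. There are at most $C\log(2/t)$ parts. For one part, take $h$ as in (3.5) and $H=s^{1/M}\ge h$. By (3.5), its points satisfy $I(x,h)<h^mH^{-M}/T$, where

$$T=cvt^2h^m\asymp v\,t^{2+2m/M}(s/t^2)^{m/(2M)}.$$

By Lemma 3, the part is covered by $CH^{-\delta}h^{-m}T^{-2/(M-2)}$ cubes of diameter $h$. By Lemma 1(ii), it has measure at most $Ch^m/T$ in each of them. Its measure is therefore at most $CH^{-\delta}T^{-q}$. Now use $H\ge t$ and $(2+2m/M)q=p_0$, sum over $s$, and rename $\delta$. ∎

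The exact logarithmic factor in (1.2) requires bounds in terms of the eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_m(x)$ of $\nabla^2f(x)$.

LEMMA 4. *Let $f\in\mathcal G_1$, $v\ge1$ and $\delta>0$.*

(i) *Let $x\in Q_0$ and $0<\omega\le1$. Suppose that $\omega=1$ or that $\omega^2\ge\max\{\lambda_2(x),v^{-\gamma/(2M+m-2)}\}$. Then*

$$e_v(x)\le C(v\omega)^{-\alpha}+C\min\{(\omega/v)^\beta,\ (\omega/v)^{2\beta}f(x)^{-1/2}\}.$$

(ii) *If $m\ge3$ and $\lambda,s>0$, then*

$$|\{x\in Q_0:\lambda_3\ge\lambda,\ f\le s\}|\le Cs^{3/2}\lambda^{-3/2-3/\gamma}.$$

(iii) *If $\mu>0$ and $0<s\le c\mu^{2M/\gamma}$, then*

$$|\{x\in Q_0:\lambda_2>0,\ (\lambda_1\lambda_2)^{1/2}\ge\mu,\ f\le s\}|\le Cs\mu^{-q-\delta}.$$

PROOF. (i) Let $0<t<e_v(x)$ and $s=\max(f(x),t^2)$, and take $h$ as in (3.5). Suppose first that $h^\gamma\le C\omega^2$. Consider the ellipsoid centred at $x$ with half-axis $\omega h$ along the first eigenvector and $h$ along the others. By (3.2), $f\le C(s+\omega^2h^2)$ on it. So (P2) gives $I(x,h)\ge c\omega h^m/(s+\omega^2h^2)$, and (3.5) gives

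$$v\omega h^{2M+m}\le C\max(s,\omega^2h^2).$$

Recall that $h^M\asymp ts^{1/2}\ge t^2$. If the maximum is $s$, then $t\le C(v\omega)^{-\alpha}$. Otherwise $h^{2M+m-2}\le C\omega/v$, that is, $ts^{1/2}\le C(\omega/v)^{2\beta}$. Either alternative gives the required bound on $t$.

This covers $\omega=1$. For other $\omega$, run the argument first with $\omega=1$. It yields either $t\le Cv^{-\alpha}$, which suffices, or $h^{2M+m-2}\le C/v$, which implies the supposition $h^\gamma\le C\omega^2$.

(ii) Let $2\le j\le m$, $\lambda_j(x)\ge\lambda>0$ and $H=c\lambda^{1/\gamma}$. For small $c$, throughout $B=B(x,\sqrt mH)$ we have $\nabla^2f\ge\frac12\nabla^2f(x)$ on the span of the first $j$ eigenvectors at $x$. Suppose that $y,z\in B\cap\{f\le s\}$ and that $y-z$ lies in this span. In the coordinates of the eigenvectors,

$$2s\ge f(y)+f(z)-2f\Big(\frac{y+z}2\Big)\ge\frac18\sum_{i\le j}\lambda_i(x)(y_i-z_i)^2 .$$

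Fubini's theorem now gives, for all $s>0$,

$$|B\cap\{f\le s\}|\le CH^{m-j}s^{j/2}\{\lambda_1(x)\cdots\lambda_j(x)\}^{-1/2}. \tag{3.11}$$

Take $j=3$ and cover $Q_0$ by $CH^{-m}$ cubes of side $H$. Applying (3.11) to each cube that meets the set proves (ii).

(iii) On this set $\lambda_2\ge c\mu^2$, so (3.11) holds with $j=2$ and $H=c\mu^{2/\gamma}$. It implies $I(x,H)\le CH^{m-2}/\mu$. Since $s\le H^M$, Lemma 3 applies with $h=H$ and $T=c\mu H^{2-M}$. The set is thus covered by $CH^{2-m-\delta}\mu^{-2/(M-2)}$ cubes of side $H$. By (3.11), it has measure at most $CH^{m-2}s/\mu$ in each. Multiply these bounds and rename $\delta$. ∎

## 4. Rates of convergence

THEOREM 3. *Let $2\le p<\infty$ and let $\mathcal F$ be nonempty. There are estimators $\hat f\ge0$, depending on $m,M,L,p$, for which $\sup_{f\in\mathcal F}\{\mathrm E\,\rho_p^p(\hat f,f)\}^{1/p}$ is*

(i) $O(n^{-\alpha})$ *if $p<p_0$;*

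(ii) $O(n^{-\alpha+\varepsilon})$ *for every $\varepsilon>0$ if $p=p_0$;*

(iii) $O((n\log n)^{-\beta(1+2/p)})$ *if $p>p_0$.*

We begin with a minimum distance estimate of the kind introduced by Yatracos [14]; see Compton and Li [6] for such estimates under Hellinger loss. Here a separate fit is made at each point.

Let $P_n$ be the empirical measure, put $n_r=nr^{M+m}$, and let $\mathcal R$ be the set of $r=2^{-j}\le1$ with $n_r\ge1$. For $x\in Q_0$ define

$$\hat\Lambda_r=2+n_r+nP_n(B(x,r)),\qquad \Psi_x(g)=\max_{r\in\mathcal R}\frac{nD_{x,r}(P_n,g)}{\log\hat\Lambda_r}.$$

Fix a sequence that is dense in $\mathcal F$ for the uniform norm. Let $g_x$ be its first member with $\Psi_x(g_x)<\inf_{\mathcal F}\Psi_x+1$. Set $\hat f_1(x)=g_x(x)$ on $Q_0$, and $\hat f_1=0$ elsewhere.

LEMMA 5. *Let $f\in\mathcal F$, $x\in Q_0$, $r\in\mathcal R$ and $\Lambda_r=\mathrm E\hat\Lambda_r$. For every $s\ge1$,*

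$$\mathrm E\{nD_{x,r}(g_x,f)\}^s\le C_s(\log\Lambda_r)^s .$$

PROOF. We use the two-sided relative deviation inequality of Vapnik and Chervonenkis, as proved in [7]. For a countable class of sets,

$$\Pr\Big\{\sup_S\frac{|P_n(S)-P(S)|}{\max(P_n(S),P(S))^{1/2}}>\varepsilon\Big\}\le8\,\mathrm E(\mathcal N)\,e^{-n\varepsilon^2/4},$$

where $0/0=0$ and $\mathcal N$ is the number of subsets that the class cuts from a sample of size $2n$.

The class $\mathcal S$ has finite Vapnik–Chervonenkis dimension $V$. For the sets $S\cap B(x,r)$, apply Sauer's lemma to the sample points in the ball. This gives $\mathrm E\mathcal N\le C\Lambda_r^V$. Hence $Z_r=nD_{x,r}(P_n,f)$ satisfies

$$\Pr(Z_r>z\log\Lambda_r)\le C\Lambda_r^{V-z/4}.$$

Since $\Lambda_r\ge3$ and $\sum_r\Lambda_r^{-1}\le2$, the variable $\zeta=1+\max_rZ_r/\log\Lambda_r$ has bounded moments of every order.

Taking $S=R^m$ shows that $\hat\Lambda_r\le2\Lambda_r+2Z_r$ and $\Lambda_r\le2\hat\Lambda_r+2Z_r$. As $Z_r\le\zeta\Lambda_r^{1/2}$, we get $\hat\Lambda_r\le4\zeta\Lambda_r$ and $\Lambda_r\le4\hat\Lambda_r+4\zeta^2$. So each of $\log\Lambda_r$ and $\log\hat\Lambda_r$ is at most $C\zeta$ times the other. Therefore $\Psi_x(f)\le C\zeta^2$, and

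$$nD_{x,r}(g_x,f)\le2\{\Psi_x(g_x)+\Psi_x(f)\}\log\hat\Lambda_r\le C\zeta^3\log\Lambda_r .$$

The lemma follows. ∎

PROOF OF THEOREM 3. The class $\mathcal F$ is uniformly bounded. Let $A_0\ge\max(1,L,\sup_{\mathcal F}\|f\|_\infty)$ be a large constant, and put $A=2^MA_0$.

Consider a dyadic cube $Q=x_Q+rQ_0\subset Q_0$ with $r\in\mathcal R$ and $\sup_Qf\le Ar^M$. Then

$$f_Q(y)=A^{-1}r^{-M}f(x_Q+ry)$$

belongs to $\mathcal G_1$. Let $e_v$ refer to $f_Q$, with $v=n_r^{1-\delta}$ for a small $\delta>0$.

For $x=x_Q+r\xi\in Q$, put $W=nD_{x,r}(g_x,f)$. When $g_x$ is rescaled in the same way as $f$, their discrepancy $D_{\xi,1}$ equals $W/(An_r)$. Hence

$$|\hat f_1(x)^{1/2}-f(x)^{1/2}|\le Cr^{M/2}e_v(\xi)\qquad\text{if }W<n_r^\delta . \tag{4.1}$$

By (3.3), the left side is always at most $Cr^{M/2}(1+W)^{1/2}$. Since $\Lambda_r\le Cn_r$, Lemma 5 and Markov's inequality give

$$\mathrm E[(1+W)^{p/2};\,W\ge n_r^\delta]\le Cn_r^{-p}. \tag{4.2}$$

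It follows that

$$\mathrm E\int_Q|\hat f_1^{1/2}-f^{1/2}|^p\le Cr^{m+Mp/2}\Big(\int_{Q_0}e_v^p+n_r^{-p}\Big). \tag{4.3}$$

*Proof of* (i). We take $\hat f=\hat f_1$ and use a Calderón–Zygmund decomposition, as Fefferman and Phong [8] did for nonnegative functions. Starting from $Q_0$, subdivide dyadically until $\sup_Qf\ge A_0r^M$ or $r=\min\mathcal R$. Every final cube satisfies $\sup_Qf\le Ar^M$. We claim that on each of them, for small $\delta$,

$$\int_{Q_0}e_v^p\le Cn_r^{-\alpha p}. \tag{4.4}$$

Given this, (4.3) is at most $Cr^mn^{-\alpha p}$, and summing over the cubes proves (i).

If $r=\min\mathcal R$, then $n_r\le C$ and (4.4) follows from (3.3).

Otherwise $\sup_{Q_0}f_Q\ge2^{-M}$, while $f_Q$ is within $CL/A$ of its Taylor polynomial in $C^d(Q_0)$. Consider on $\mathcal P$ the function

$$U\mapsto\max_{|\nu|=1,\ 0\le j\le d}\ \min_{Q_0}|\partial_\nu^jU| .$$

It is continuous and homogeneous. It is positive for $U\ne0$, as one sees by taking $j=\deg U$. So it is at least $c\sup_{Q_0}|U|$. If $A_0$ is large enough, it follows that $|\partial_\nu^jf_Q|\ge c$ on $Q_0$ for some $\nu$ and some $j\le d$.

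A function on an interval with $|F^{(j)}|\ge c$, $j\ge1$, satisfies the standard sublevel bound $|\{|F|\le t\}|\le Ct^{1/j}$. Applying it on lines parallel to $\nu$ gives $|Q_0\cap\{f_Q\le t\}|\le Ct^{1/d}$ for $t\le1$. This also holds, trivially, if $j=0$.

Split $Q_0$ according to whether $f_Q\le t$, and use Theorem 2 with $\sigma=t^2$ and with $\sigma=t$. For $t\le1$,

$$|\{e_v>t\}|\le C\min\{t^{1/d},\,v^{-q}t^{-p_0-\delta}\}+C\min\{1,\,v^{-q}t^{-p_0-\delta+m/(2M-4)}\}.$$

Bound each minimum by the geometric mean that gives weight $\vartheta$ to its second entry. For $\vartheta=p/p_0$ and $\delta=0$, both resulting exponents of $t$ are strictly greater than $-p$. This remains true for some fixed $\vartheta\in(p/p_0,1)$ and all small $\delta$.

Integrating against $t^{p-1}$ and using $e_v\le C$, we get $\int e_v^p\le Cv^{-q\vartheta}$. Since $q\vartheta>\alpha p$, this proves (4.4) for small $\delta$.

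*Proof of* (ii). Take $\hat f=\hat f_1$ and $Q=Q_0$. By Theorem 2 and (3.3),

$$\int_{Q_0}e_v^{p_0}\le Cv^{-q}\Big(1+\int_{v^{-\alpha}}^1t^{-1-\delta}dt\Big)\le Cv^{-q+\alpha\delta}.$$

Since $\delta$ is arbitrary and $q=\alpha p_0$, (4.3) gives (ii).

*Proof of* (iii). It suffices to work with two independent samples of size $n$. We choose first a small $\eta>0$ in terms of $m,M,p$, then $\delta$ small compared with $\eta$, and then let $n$ be large. Take $Q=Q_0$, so that $v=n^{1-\delta}$. The results of Section 3 are applied to $f/A$, which changes only constants.

*Step 1: the estimator.* From the first sample compute $\hat f_1$. Compute also the Hessian $\hat D(x)$ of an ordinary kernel estimate, with a smooth compactly supported kernel and bandwidth $a=n^{-1/(2m+8)}$. Its bias is $O(a^\gamma)$. By Hoeffding's inequality, it deviates from its mean by more than $a$ with probability at most $C\exp(-cna^{2m+6})$.

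Combine this with (4.1), (4.2) and Lemma 4(i). For each $x\in Q_0$ there is an event $G_x$, of probability at least $1-Cn^{-p}$, on which

$$\|\hat D(x)-\nabla^2f(x)\|\le n^{-3\eta},\qquad|\hat f_1(x)^{1/2}-f(x)^{1/2}|\le Ce_v(x)\le Cv^{-\beta}. \tag{4.5}$$

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the eigenvalues of $\hat D(x)$, and put $s_n=n^{-2\beta+\eta}$. Call $x\in Q_0$ *selected* if

$$\hat\lambda_2\ge n^{-\eta},\qquad\hat\lambda_3\le n^{-2\eta},\qquad\hat f_1(x)\le s_n .$$

The middle condition is omitted when $m=2$. At all other points set $\hat f=\hat f_1$.

At a selected point, use orthonormal coordinates $y$ along the eigenvectors of $\hat D(x)$, and put

$$\hat\mu=(\hat\lambda_1\hat\lambda_2)^{1/2},\qquad h=\Big(\frac{\hat\mu}{n\log n}\Big)^{1/(2M+m-2)},\qquad J=\lfloor\eta\log_4n\rfloor .$$

Fix a bounded kernel $k$ that vanishes outside $(\frac12,1)\times(-1,1)^{m-1}$ and satisfies $\int kU=U(0)$ for all $U\in\mathcal P$. A suitable polynomial on this box will do. Define

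$$B_j=h\operatorname{diag}\big(2^{-j}(\hat\lambda_2/\hat\lambda_1)^{1/2},\,2^{-j},\,1,\dots,1\big),\qquad k_j(y)=\frac{k(B_j^{-1}y)}{\det B_j},\qquad\bar k=\frac1J\sum_{j=1}^Jk_j .$$

Let $\hat f(x)$ be the mean of $\bar k(X_i-x)$ over the second sample, truncated to $[0,A]$.

As $\hat f\le A$, the complements of the events $G_x$ contribute $O(n^{-p})$ to $\mathrm E\rho_p^p$. This is negligible, and from now on we argue on $G_x$.

*Step 2: points that are not selected.* By (4.5), such a point satisfies at least one of the following:

(a) $\lambda_2(x)\le2n^{-\eta}$;

(b) $f(x)\ge s_n/4$;

(c) $m\ge3$, $\lambda_3(x)\ge n^{-2\eta}/2$ and $f(x)<s_n/4$.

Apply Lemma 4(i) with $\omega^2=2n^{-\eta}$ in case (a), and with $\omega=1$ in case (b). Since $\alpha>\beta$, both cases give $e_v(x)\le t_n=n^{-\beta(1+\eta/4)}$. By Theorem 2, these points contribute at most

$$C\int_0^{t_n}t^{p-1}|\{e_v>t\}|\,dt\le Cv^{-q}t_n^{p-p_0-\delta}=Cn^{-\beta(p+2)-\beta\eta(p-p_0)/4+O(\delta)}.$$

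By Lemma 4(ii), the points in case (c) contribute at most

$$Cv^{-\beta p}s_n^{3/2}n^{\eta(3+6/\gamma)}=Cn^{-\beta(p+3)+O(\eta+\delta)}.$$

Both bounds are $o((n\log n)^{-\beta(p+2)})$.

*Step 3: selected points.* Here $f(x)\le4s_n$ and $\lambda_i/2\le\hat\lambda_i\le2\lambda_i$ for $i=1,2$. In particular $n^{-\eta}\le\hat\mu\le C$. Since $M>2$ and $\eta$ is small,

$$s_n\le n^{-2\eta}h^2,\qquad h^\gamma\le n^{-2\eta},\qquad nh^{M+m}\ge n^{2\eta}.$$

By (3.2) and (4.5), for $|y|\le\sqrt m\,h$,

$$f(x+y)\le\hat\lambda_1y_1^2+\hat\lambda_2y_2^2+Cn^{-2\eta}h^2 .$$

Thus $f(x+y)\le C\hat\lambda_24^{-j}h^2$ wherever $k_j(y)\ne0$, and

$$\int k_j(y)^2f(x+y)\,dy\le\frac{C\hat\lambda_24^{-j}h^2}{\det B_j}=C\hat\mu h^{2-m}.$$

This bound is the same for every $j$, and the sets $\{k_j\ne0\}$ are disjoint. Averaging therefore gains the factor $J\asymp\log n$:

$$\frac1n\int\bar k(y)^2f(x+y)\,dy\le\frac{C\hat\mu h^{2-m}}{nJ}\le Ch^{2M}.$$

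Moreover $\|\bar k\|_\infty/n\le Cn^{3\eta/2-1}h^{-m}\le Ch^M$, and the bias before truncation is at most $Ch^M$. By Bernstein's inequality, conditionally on the first sample,

$$\mathrm E|\hat f(x)-f(x)|^p\le Ch^{Mp}. \tag{4.6}$$

For dyadic $\mu\in[n^{-\eta}/4,C]$, put $\varepsilon_\mu=\{\mu/(n\log n)\}^{2\beta}$ and

$$E_\mu=\{x\in Q_0:\lambda_2>0,\ \mu\le(\lambda_1\lambda_2)^{1/2}<2\mu,\ f\le4s_n\}.$$

A selected point lies in one of these nonrandom sets, and then $h^M\asymp\varepsilon_\mu$. By (4.6), conditionally on the first sample,

$$\mathrm E|\hat f(x)^{1/2}-f(x)^{1/2}|^p\le C\min\{\varepsilon_\mu^{p/2},\ \varepsilon_\mu^pf(x)^{-p/2}\}.$$

For small $\eta$ we have $4s_n\le c\mu^{2M/\gamma}$. So Lemma 4(iii) gives $|E_\mu\cap\{f\le s\}|\le Cs\mu^{-q-\delta}$ for all $s>0$. Split $E_\mu$ into the set $\{f\le\varepsilon_\mu\}$ and the sets $\{2^i\varepsilon_\mu<f\le2^{i+1}\varepsilon_\mu\}$, $i\ge0$. Since $p>2$, the contribution of $E_\mu$ is at most

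$$C\varepsilon_\mu^{p/2+1}\mu^{-q-\delta}=C(n\log n)^{-\beta(p+2)}\mu^{\beta(p-p_0)-\delta}.$$

The exponent of $\mu$ is positive for small $\delta$, so the sum over dyadic $\mu\le C$ is $O((n\log n)^{-\beta(p+2)})$. This proves (iii). ∎

*Remark 2.* The estimators can be turned into densities without changing the rates. They vanish outside $Q_0$, so $|(\int\hat f)^{1/2}-1|\le\rho_2(\hat f,f)\le\rho_p(\hat f,f)$. Replace $\hat f$ by $\hat f/\int\hat f$ if $\int\hat f\ge1/4$, and by the uniform density on $Q_0$ otherwise. This multiplies the loss by at most a constant.

Theorems 1 and 3 together give (1.2). At the single value $p=p_0$ they determine the exponent, but leave open whether $n^\alpha R_n(p_0)$ is bounded.
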